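# Irrational and Random Rates in Bayesian Kantorovich Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the Bayes estimator for the Kantorovich, or $L^1$-Wasserstein, loss recovers the mixing distribution of an overfitted finite mixture with symmetric Dirichlet weights. This estimator can be polynomially faster than both the posterior mean and the posterior distribution. At the Dirichlet parameter $1/2$, its error has exact order $n^{-(1-\sqrt5/4)}\sqrt{\log n}$ when three components are fitted to one, and we give the exponent for any number of fitted components. With several true and several redundant components, the exponent is itself random and has a non-degenerate limit law. Below $1/2$ the estimator is $\sqrt n$-consistent, while the posterior mean is not. Above $1/2$ a posterior majority rule decides between the rates $n^{-1/4}$ and $n^{-1/2}$.

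**Key words:** Bayes estimator, Dirichlet distribution, Kantorovich metric, mixing distribution, overfitted mixture, posterior median, rate of convergence

## 1 Introduction

Bayesian recovery of a mixing distribution is usually assessed through the contraction of the posterior in a Wasserstein metric. This paper concerns the point estimate that the metric itself prescribes. Let $k(\cdot\mid y)$, for $y\in\mathcal Y\subset\mathbb R$, be a family of probability densities, and for a probability measure $G$ on $\mathcal Y$ put

$$p_G(x):=\int_{\mathcal Y}k(x\mid y)\,dG(y). \tag{1}$$

The observations $X_1,\dots,X_n$ are independent with density $p_0=p_{G_0}$ and law $P_0$, where

$$G_0=\sum_{i=1}^d\omega_i\delta_{\theta_i},\qquad \theta_1<\dots<\theta_d,\quad \omega_i>0.$$

We fit $N=d+r$ components, with $r\ge1$. Under the prior $\Pi$, the weights are $\mathrm{Dir}(a,\dots,a)$ with $a>0$ and, independently, the atoms are i.i.d. with density $\pi$.

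The rate $n^{-1/4}$ for this problem goes back to Chen [6]. Ishwaran *et al.* [11] and Nguyen [13] obtained it, up to logarithms, for the posterior distribution. Scricciolo [16] proved the bound $(\log n/n)^{1/4}$ in the Kantorovich metric $W_1$ for a large class of priors, and extended it to the posterior mean $G_n^B$. Heinrich and Kahn [10] showed that the local minimax rate is $n^{-1/(4r+2)}$, whereas $n^{-1/2}$ is attainable at each fixed $G_0$. Rousseau and Mengersen [15] found that the posterior empties the redundant components at nearly the rate $n^{-1/2}$ if $a<1/2$, and does not if $a>1/2$. Their theorem leaves out $a=1/2$, the Jeffreys prior for the component labels. Nearly parametric contraction is also known for mixtures of finite mixtures and for Dirichlet process mixtures, see Guha *et al.* [9] and Ascolani [1]. Limit laws for the maximum likelihood estimator and for mean-field variational approximations have recently been obtained by Le *et al.* [12] and Pham *et al.* [14].

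Our question arises from the name "Bayes' estimator", which Corollary 2 of [16] gives to $G_n^B$. The posterior mean is the Bayes rule for a quadratic loss, but its error there is measured by $W_1$. The Bayes rule for $W_1$ is

$$\hat G_n\in\operatorname*{arg\,min}_{G'}\int W_1(G',G)\,\Pi(dG\mid X_1,\dots,X_n), \tag{2}$$

where $G'$ ranges over all probability measures on $\mathcal Y$. *How fast does $\hat G_n$ converge?* Backhoff-Veraguas *et al.* [2] study the existence and consistency of Bayes rules for Wasserstein losses. Contraction theorems give upper bounds for $\hat G_n$, but for $a\ge1/2$ they cannot give an exponent better than $1/4$, by Proposition 1 below.

The table summarizes our answer. For $r\ge2$ it involves the exponent

$$\gamma_r:=1-\tfrac14\big(1+2^{r/(r-1)}\big)^{(r-1)/r}\in(\tfrac14,\tfrac12). \tag{3}$$

| | $W_1(G_n^B,G_0)$ | $W_1(\hat G_n,G_0)$ |
|---|---|---|
| $a<1/2$ | $n^{-(1-a)/2}$ | $O(n^{-1/2})$ |
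| $a=1/2,\ r=1$ | $n^{-1/4}/\log n$ | $O(n^{-1/2})$ |
| $a=1/2,\ r\ge2,\ d=1$ | $n^{-1/4}/\log n$ | $n^{-\gamma_r}\sqrt{\log n}$ |
| $a=1/2,\ r\ge2,\ d\ge2$ | $n^{-1/4}/\log n$ | random exponent in $(\gamma_r,1/2]$ |
| $a>1/2$ | $n^{-1/4}$ | $n^{-1/4}$ or $O(n^{-1/2})$, according to the data |

Orders without the symbol $O$ are two-sided, in probability. At the parametric scale we prove only the upper bound. All statements concern a fixed $G_0$, so they do not conflict with the minimax bound of [10]. To our knowledge, neither the irrational nor the random exponents have been observed before for this model.

*Notation.*

- A probability measure and its distribution function share one symbol, so that $W_1(G,G')=\int|G(y)-G'(y)|\,dy$.
- $\Pi_n$ is the posterior. The minimizer in (2) is any measurable selection that depends on the data only through $\Pi_n$.
- $\mathbb P_n$ is the empirical measure, $\mathbb G_n:=\sqrt n(\mathbb P_n-P_0)$, and $|\cdot|$ is the Euclidean norm.
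- The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.
- $A_n\asymp_{\mathbf P}B_n$ means that $A_n/B_n$ and $B_n/A_n$ are both bounded in probability.

## 2 Main Results

The section has two parts. The first describes the posterior law of the redundant components and derives the rates of the posterior and of its mean, which serve as benchmarks. The second determines the rate of $\hat G_n$.

### *Posterior Distribution of the Redundant Components*

Write $\ell_y:=k(\cdot\mid y)/p_0$, with derivatives taken in $y$. We work throughout under the following conditions.

*Assumption A.*

- i) $\mathcal Y$ is a compact interval with $\theta_1,\dots,\theta_d$ in its interior, and $\pi$ is positive and Lipschitz on $\mathcal Y$.
- ii) The kernel is positive on a common sample space and four times continuously differentiable in $y$. There is $H$ with $P_0H^4<\infty$ such that $\sup_y|\ell_y^{(s)}|\le H$ for $0\le s\le4$.
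- iii) As $y$ ranges over any finite subset of $\mathcal Y$, the functions $\ell_y,\ell_y',\ell_y''$ are linearly independent in $L^2(P_0)$.

Condition iii) is strong identifiability. The normal location kernel satisfies ii) and iii), as does the Poisson kernel with $\mathcal Y\subset(0,\infty)$.

The midpoints between consecutive $\theta_i$ cut $\mathcal Y$ into *cells* $V_1,\dots,V_d$. For $G$ with at most $N$ atoms, set

$$u_i:=G(V_i)-\omega_i,\qquad m_i:=\int_{V_i}(y-\theta_i)\,dG,\qquad v_i:=\int_{V_i}(y-\theta_i)^2\,dG,$$

$$t:=\sqrt n\,(u_1,\dots,u_{d-1},m_1,\dots,m_d),\qquad \tau:=(t,\sqrt n\,v).$$

Let $\delta(G)$ be the largest distance from an atom of $G$ to $\{\theta_1,\dots,\theta_d\}$. The score associated with $\tau$ is

$$S:=\big((\ell_{\theta_i}-\ell_{\theta_d})_{i<d},\ (\ell'_{\theta_i})_{i\le d},\ (\ell''_{\theta_i}/2)_{i\le d}\big).$$

It is centered, and $I:=P_0SS^\top$ is positive definite. Put

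$$Z_n:=\mathbb G_nS,\qquad \Lambda_n(\tau):=\exp(\tau^\top Z_n-\tfrac12\tau^\top I\tau),\qquad L_n(G):=\prod_{l=1}^n\frac{p_G}{p_0}(X_l).$$

The first lemma is a quantitative form of the usual likelihood expansion for mixtures, cf. Dacunha-Castelle and Gassiat [7], Gassiat and van Handel [8] and Le *et al.* [12].

**Lemma 1.** *For every $\varepsilon>0$ there are constants $c,C$ and events $E_n$, with $\liminf P_0^n(E_n)\ge1-\varepsilon$, on which $|Z_n|\le C$ and, for all $G$ with at most $N$ atoms,*

$$L_n(G)\le Ce^{-c|\tau|^2},\qquad |L_n(G)-\Lambda_n(\tau)|\le C\big(\delta(G)+n^{-1/2}\big)e^{-c|\tau|^2}. \tag{4}$$

*Proof.* For $s\le3$ we have $\sup_y|\mathbb G_n\ell_y^{(s)}|\le|\mathbb G_n\ell_{\theta_1}^{(s)}|+\int_{\mathcal Y}|\mathbb G_n\ell_y^{(s+1)}|\,dy$, and the right side has bounded expectation. We may therefore require that, on $E_n$, these suprema, $\mathbb P_nH^4$ and the entries of $\mathbb G_nSS^\top$ be bounded. Since $P_0H^4<\infty$, we may also require $\max_lH(X_l)\le n^{1/4}/2$.

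With $\psi_{i,y}:=\int_0^1(1-s)\ell''_{\theta_i+s(y-\theta_i)}\,ds$, Taylor's formula gives

$$h_G:=\frac{p_G}{p_0}-1=\sum_i\Big\{u_i\ell_{\theta_i}+m_i\ell'_{\theta_i}+\int_{V_i}(y-\theta_i)^2\psi_{i,y}\,dG(y)\Big\}. \tag{5}$$

Let $D:=\sum_i(|u_i|+|m_i|+v_i)\asymp n^{-1/2}|\tau|$. For $G\ne G_0$, the function $h_G/D$ belongs to the class $\mathcal H$ of functions

$$\sum_i(\alpha_i\ell_{\theta_i}+\beta_i\ell'_{\theta_i})+\sum_{j=1}^N\lambda_j\psi_{i_j,y_j},$$

where $\lambda_j\ge0$, $y_j\in\overline V_{i_j}$ and $\sum_i(|\alpha_i|+|\beta_i|)+\sum_j\lambda_j=1$.

No member of $\mathcal H$ vanishes in $L^2(P_0)$. Indeed, $\psi_{i,\theta_i}=\ell''_{\theta_i}/2$, while $\psi_{i,y}=\{\ell_y-\ell_{\theta_i}-(y-\theta_i)\ell'_{\theta_i}\}/(y-\theta_i)^2$ for $y\ne\theta_i$. As the $\lambda_j$ are nonnegative, condition iii) forces them all to vanish in a null combination, and then the $\alpha_i,\beta_i$ as well.

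The class $\mathcal H$ is continuously parametrized by a compact set. By the uniform law of large numbers, we may thus require $\inf_{h\in\mathcal H}\mathbb P_n(h^2\wedge1)\ge c$ on $E_n$. Now $\log(1+h)\le h-(h^2\wedge1)/4$ for $h>-1$, $P_0h_G=0$, and $D$ is bounded. Hence

$$\log L_n(G)\le C\sqrt nD-cnD^2,$$

which is the first bound in (4).

The function $\Lambda_n$ obeys the same bound, so the second bound follows, with a smaller $c$, when $D>n^{-1/4}$. Otherwise $|h_G(X_l)|\le1/2$ for all $l$, and

$$\log L_n(G)=\sqrt n\,\mathbb G_nh_G-\tfrac n2\mathbb P_nh_G^2+O(n^{-1/2}|\tau|^3).$$

One more order in (5) gives $\sqrt n\,h_G=\tau^\top S+R$, with $|R|\lesssim\delta(G)|\tau|H$ and $|\mathbb G_nR|\lesssim\delta(G)|\tau|$. Therefore

$$|\log L_n(G)-\log\Lambda_n(\tau)|\lesssim(\delta(G)+n^{-1/2})(1+|\tau|)^3.$$

We conclude by $|e^x-e^{x'}|\le|x-x'|\,(e^x\vee e^{x'})$. $\square$

From now on the sample lies in $E_n$ and $n$ is large. Constants may depend on $\varepsilon$, but not on $n$ or on the sample. Since $\varepsilon$ is arbitrary, such bounds yield statements in probability.

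We next choose coordinates. On the set $\mathcal O:=\{|u_i|\le\omega_i/2\text{ for all }i\}$, every cell contains an atom. Call the heaviest atom in $V_i$ its *leader*, with weight $\bar w_i\ge\omega_i/(2N)$ and location $\bar y_i$. Call the other $r$ atoms *satellites*. By exchangeability, we may give the leaders fixed labels.

Satellite $j$ has weight $w_j$ and location $y_j\in V_{\sigma_j}$. Put

$$z_j:=n^{1/4}\sqrt{w_j}\,(y_j-\theta_{\sigma_j}),\qquad r_i:=\#\{j:\sigma_j=i\},\qquad q_i:=\sum_{\sigma_j=i}z_j^2.$$

The coordinates $(\sigma,t,z,w)$ determine $G$, because

$$\bar w_i=\omega_i+u_i-\sum_{\sigma_j=i}w_j,\qquad \bar w_i(\bar y_i-\theta_i)=m_i-n^{-1/4}\sum_{\sigma_j=i}\sqrt{w_j}\,z_j. \tag{6}$$

In particular,

$$\sqrt n\,v_i=q_i+\frac1{\bar w_i}\Big(n^{1/4}m_i-\sum_{\sigma_j=i}\sqrt{w_j}\,z_j\Big)^2. \tag{7}$$

The change of variables is triangular. On $\mathcal O$, the posterior density of $(\sigma,t,z,w)$ is therefore proportional to

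$$f_n:=L_n(G)\prod_{i=1}^d\bar w_i^{\,a-2}\pi(\bar y_i)\prod_{j=1}^rw_j^{a-3/2}\pi(y_j) \tag{8}$$

at *admissible* points, that is, those with $|u_i|\le\omega_i/2$, $0<w_j<\bar w_{\sigma_j}$, $\bar y_i\in V_i$ and $y_j\in V_{\sigma_j}$. We set $f_n=0$ elsewhere. Integrals of $f_n$ include the sum over $\sigma$.

Partition $Z_n$ and $I$ according to $\tau=(t,\sqrt nv)$. The efficient score and information for $v$ are

$$\zeta_n:=Z_{n,2}-I_{21}I_{11}^{-1}Z_{n,1},\qquad J:=I_{22}-I_{21}I_{11}^{-1}I_{12}.$$

Thus $\zeta_n$ measures the overdispersion of the sample around the $d$ true components, and it converges in law to $\mathcal N_d(0,J)$. For $b:=a-1/2\ge0$ and $\zeta\in\mathbb R^d$, define a probability on $\{1,\dots,d\}^r$ by

$$\rho_\zeta(\sigma)\propto\prod_{i=1}^d\frac{\{\pi(\theta_i)\,\omega_i^{b}\}^{r_i}}{\Gamma(1+(r_i+1)b)}\int_{\mathbb R^r}\exp\big(\zeta^\top q-\tfrac12q^\top Jq\big)\,dz. \tag{9}$$

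Finally, let $\nu_n:=\int_{n^{-1/2}}^1w^{a-3/2}\,dw$. Its order is $n^{1/4-a/2}$, $\log n$ or $1$, according as $a$ is below, at or above $1/2$.

**Lemma 2.**

*(a) For every $a>0$, we have $\int f_n\asymp\nu_n^r$, $\Pi_n(\mathcal O^c)\lesssim e^{-cn}$ and*

$$f_n\lesssim e^{-|t|}\prod_{j=1}^re^{-z_j^2}\,w_j^{a-3/2}\,1\{|z_j|\le Cn^{1/4}\sqrt{w_j}\}. \tag{10}$$

*(b) If $a>1/2$, then $\Pi_n(\sigma)-\rho_{\zeta_n}(\sigma)\to0$ for every $\sigma$, uniformly on $E_n$.*

*(c) If $a=1/2$, the posterior law of $(\sigma,t,z,w)$ is within total variation distance $C/\log n$ of a law $Q_n$ under which:*

- *$\sigma$ has law $\rho_{\zeta_n}$, and $|t|$ and the $\big|\log|z_j|\big|$ have bounded means;*
- *$w_j=n^{(U_j-1)/2}$ with $U_j$ uniform on $(0,1)$, and each $z_j$ has a fair sign;*
- *the $U_j$ and the signs are independent of each other and of $(\sigma,t,|z_1|,\dots,|z_r|)$.*

*Proof.* (a) By (7), $|\tau|^2\ge|t|^2+|z|^4/d$. So (10) follows from (4) and the boundedness of $\mathcal Y$. The $j$th factor in (10) has integral at most

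$$C\int_0^1w^{a-3/2}(1\wedge n^{1/4}\sqrt w)\,dw\lesssim\nu_n.$$

For the lower bound, put

$$\Delta:=(1+|t|+|z|)\sum_j\big(w_j+n^{-1/4}w_j^{-1/2}\big).$$

By (6), there is $\Delta_0\in(0,1)$ such that every point with $\Delta\le\Delta_0$ is admissible and has $\bar w_i\ge\omega_i/2$, $|\bar w_i-\omega_i|\lesssim\Delta$ and $\delta(G)\lesssim\Delta$. For a large constant $K$, the second bound in (4) then gives

$$f_n\gtrsim\prod_jw_j^{a-3/2}\quad\text{if }|t|\le1,\ |z_j|\le1,\ Kn^{-1/2}\le w_j\le1/K\text{ for all }j. \tag{11}$$

Thus $\int f_n\asymp\nu_n^r$. The factor omitted in (8) is a constant times a power of $n$, and $L_n\lesssim e^{-cn}$ off $\mathcal O$. This proves (a). We ignore $\mathcal O^c$ hereafter, since all later error terms absorb its mass.

(b) Put

$$\tilde w_i:=\omega_i-\sum_{\sigma_j=i}w_j,\qquad \tilde q_i:=q_i+\tilde w_i^{-1}\Big(\sum_{\sigma_j=i}\sqrt{w_j}\,z_j\Big)^2,$$

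$$g_n:=\Lambda_n(t,\tilde q)\prod_i\tilde w_i^{\,a-2}\pi(\theta_i)^{r_i+1}\prod_jw_j^{b-1}\,1\{0<w_j<\tilde w_{\sigma_j}\}.$$

By (4), (6) and (7), $f_n-g_n\to0$ at almost every point, uniformly on $E_n$. Both functions are bounded by the integrable function $Ce^{-|t|-|z|^2}\prod_jw_j^{b-1}$. Hence $\int|f_n-g_n|\to0$.

We compute the $\sigma$-marginal of $g_n$. As a quadratic form in $(z_j)_{\sigma_j=i}$, the quantity $\tilde q_i$ has determinant $\omega_i/\tilde w_i$. A linear substitution therefore replaces $\tilde q$ by $q$ and produces the factor $\prod_i(\tilde w_i/\omega_i)^{1/2}$. Next,

$$\int\Lambda_n(t,q)\,dt\propto\exp(\zeta_n^\top q-\tfrac12q^\top Jq).$$

By symmetry among the $r_i+1$ weights in cell $i$, the remaining integral over that cell is

$$\int\tilde w_i^{\,b-1}\prod_{\sigma_j=i}w_j^{b-1}1\{0<w_j<\tilde w_i\}\,dw=\frac{\omega_i^{(r_i+1)b-1}\,\Gamma(b)^{r_i+1}}{(r_i+1)\,\Gamma((r_i+1)b)}.$$

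Since $\sum_ir_i=r$, the product of these terms is proportional to (9).

(c) Now let

$$g_n:=\Lambda_n(t,q)\prod_i\omega_i^{-3/2}\pi(\theta_i)^{r_i+1}\prod_jw_j^{-1}\,1\{n^{-1/2}<w_j<1\}.$$

Its normalization $Q_n$ has the listed properties.

If $\Delta\le\Delta_0$, then (7) gives $0\le\sqrt nv_i-q_i\lesssim(1+|z|)\Delta$. Using (4), the bound $|\nabla\Lambda_n(\tau)|\lesssim e^{-c|\tau|^2}$ and the Lipschitz continuity of $\pi$, we get

$$|f_n-g_n|\lesssim(\Delta\wedge1)\,e^{-|t|-|z|^2}\prod_jw_j^{-1}.$$

By (10), this also holds if $\Delta>\Delta_0$. Integrating in $(t,z)$ over the support of $f_n+g_n$ leaves at most a constant times

$$\sum_j\big\{1\wedge(w_j+n^{-1/4}w_j^{-1/2})\big\}\ \prod_l\frac{1\wedge n^{1/4}\sqrt{w_l}}{w_l}.$$

In the $j$th term, the integral over $w_j$ is at most $5$, and each of the other integrals is $O(\log n)$. Thus $\int|f_n-g_n|\lesssim(\log n)^{r-1}$, while $\int f_n\asymp(\log n)^r$. $\square$

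We add two remarks on Lemma 2.

- The threshold $a=1/2$ is that of Rousseau and Mengersen [15]. In the singular learning theory of Watanabe [17] it appears as a multiple pole of a zeta function, see Yamazaki [18] for two binomial components. Part (c) describes the posterior at the threshold: the satellites spread evenly over all logarithmic scales between emptying and merging.

- The data can move $\rho_\zeta$ a long way. Take $\zeta=-K\beta$ with $\beta\in(0,\infty)^d$, rescale $z$ by $K^{-1/2}$ and let $K\to\infty$. By dominated convergence, the integral in (9) becomes proportional to $\prod_i\beta_i^{-r_i/2}$. So every law proportional to $\prod_i\alpha_i^{r_i}/\Gamma(1+(r_i+1)b)$, with all $\alpha_i>0$, is a limit of laws $\rho_\zeta$. In particular, the closure of $\{\rho_\zeta\}$ contains the point mass at each $(i,\dots,i)$. It also contains a law invariant under permutations of the cells, which is uniform when $b=0$.

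We can now give the benchmarks.

**Proposition 1.** *The posterior mean satisfies $W_1(G_n^B,G_0)\asymp_{\mathbf P}n^{-1/4}/\nu_n$. Moreover, for every $M_n\to\infty$ and $s\in(0,1)$, in probability,*

$$\begin{aligned}
\Pi_n\big(W_1(G,G_0)\le M_nn^{-1/2}\big)&\to1&&\text{if }a<1/2,\\
\Pi_n\big(W_1(G,G_0)\le n^{-1/2+s/4}\big)&\to s^r&&\text{if }a=1/2,\\
\Pi_n\big(M_n^{-1}\le n^{1/4}W_1(G,G_0)\le M_n\big)&\to1&&\text{if }a>1/2.
\end{aligned}$$

*Proof.* For $y\in V_i$,

$$\begin{aligned}
G_0(y)-G(y)&=G\big(V_i\cap(y,\infty)\big)-\textstyle\sum_{l\le i}u_l&&\text{if }y>\theta_i,\\
G(y)-G_0(y)&=G\big(V_i\cap(-\infty,y]\big)+\textstyle\sum_{l<i}u_l&&\text{if }y<\theta_i.
\end{aligned} \tag{12}$$

The first terms on the right are nonnegative, and their total integral is $\sum_i\int_{V_i}|y-\theta_i|\,dG$. With $Y:=n^{-1/4}\sum_j\sqrt{w_j}\,|z_j|$, formula (6) therefore gives

$$Y-Cn^{-1/2}|t|\le W_1(G,G_0)\le2Y+Cn^{-1/2}|t|. \tag{13}$$

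Since (12) is affine in $G$, the same bounds hold for $G_n^B$, with $Y$ and $|t|$ replaced by their posterior means. By (10) and (11), the mean of $|t|$ is bounded and $\int\sqrt{w_j}\,|z_j|f_n\asymp\nu_n^{r-1}$. As $n^{-1/2}=o(n^{-1/4}/\nu_n)$, the first claim follows.

If $a<1/2$, then (10) shows that $t$ and $z$ are tight and that $\Pi_n(w_j>Kn^{-1/2})\lesssim K^{a-1/2}$. So $\sqrt nY$ is tight. If $a>1/2$, then (10) shows that $t$, $\log w_j$ and $\log|z_j|$ are tight, and hence so is $\log(n^{1/4}Y)$. If $a=1/2$, then $Y=n^{-1/2}\sum_j|z_j|n^{U_j/4}$ and $Q_n(\max_jU_j\le s)=s^r$. In each case (13) completes the proof. $\square$

For these priors, Proposition 1 replaces the bound in Corollary 2 of [16] by the exact order. In particular, no value of $a$ makes the posterior mean $\sqrt n$-consistent.

### *Convergence of the Bayes Estimator in the Kantorovich Metric*

On the line, $W_1$-medians are pointwise medians of distribution functions, see Carlier *et al.* [4]. We record this fact in the form needed here.

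**Lemma 3.** *A minimizer in (2) exists, and $\hat G_n(y)$ is a posterior median of $G(y)$ for every $y$. If $\Pi_n(B)>1/2$, then for every interval $V$,*

$$\int_V|\hat G_n-G_0|\le\frac1{\Pi_n(B)-1/2}\ \sup_{G\in B}\int_V|G-G_0|. \tag{14}$$

*Proof.* The largest posterior median of $G(y)$ is nondecreasing in $y$, and its right-continuous version is the distribution function of a law on $\mathcal Y$. For almost every $y$, this version minimizes $s\mapsto\int|s-G(y)|\,d\Pi_n$. By Tonelli's theorem it solves (2), and every solution is a median for almost every $y$. Right continuity extends this to every $y$.

The event $\{|G(y)-G_0(y)|\ge|\hat G_n(y)-G_0(y)|\}$ thus has posterior probability at least $1/2$. Consequently,

$$\int_B|G(y)-G_0(y)|\,d\Pi_n\ge\big(\Pi_n(B)-\tfrac12\big)\,|\hat G_n(y)-G_0(y)|.$$

Integrating over $V$ gives (14). $\square$

For $a=1/2$ we need the posterior law of $G(y)$ on a logarithmic scale. Let $\varphi_i(s):=\sum_\sigma\rho_\zeta(\sigma)s^{r_i}$ be the generating function of the number of satellites in cell $i$. On $[0,2]\times[0,1]$, define

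$$\Phi_i(\xi,\eta):=\begin{cases}\tfrac12\{\varphi_i(\xi)+\varphi_i(\eta)\},&\xi\le\eta,\\[2pt]
\varphi_i\big(1\wedge\tfrac{\xi+\eta}2\big),&\xi>\eta.\end{cases} \tag{15}$$

This function is Lipschitz and nondecreasing in each argument.

**Lemma 4.** *Let $a=1/2$, $\zeta=\zeta_n$ and $y_\xi:=\theta_i+n^{(\xi-2)/4}$. Uniformly over $(\xi,\eta)\in[0,2]\times[0,1]$ with $y_\xi\in V_i$ and $n^{(\eta-1)/2}\le\omega_i/4$,*

$$\Big|\Pi_n\big(G_0(y_\xi)-G(y_\xi)\le n^{(\eta-1)/2}\big)-\Phi_i(\xi,\eta)\Big|\lesssim\frac1{\log n}+1\{d\ge2\}\big(n^{-\xi/4}+n^{-\eta/2}\big). \tag{16}$$

*Proof.* By Lemma 2(c), we may work under $Q_n$. For a large constant $K$, let

$$\beta:=K(1+|t|)\prod_j\big(|z_j|+|z_j|^{-1}\big).$$

Discard the event that some $U_j$ lies within $12\log\beta/\log n$ of another $U_l$ or of one of $0,1,\xi,\eta,2-\xi$. The $U_j$ are independent of $\beta$, and $\log\beta$ has bounded mean, so this event has probability $O(1/\log n)$. Outside it, each of these gaps $g$ satisfies $n^{g/4}\ge\beta^3$, whereas $|t|$ and $|z_j|^{\pm1}$ are at most $\beta/K$. In particular, $\Delta\le\Delta_0$.

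A satellite in cell $i$ has weight $n^{(U_j-1)/2}$ and location $\theta_i+z_jn^{-U_j/4}$. It lies to the right of $y_\xi$ exactly when $z_j>0$ and $U_j<2-\xi$. For the leader, (6) reads

$$\bar w_i(\bar y_i-\theta_i)=n^{-1/2}\Big(\sqrt n\,m_i-\sum_{\sigma_j=i}z_jn^{U_j/4}\Big).$$

If $r_i\ge1$, let $(U^*,z^*)$ belong to the heaviest satellite of the cell. Its term in the bracket is at least twice the sum of the others in absolute value. So the leader lies to the right of $y_\xi$ exactly when $z^*<0$ and $U^*>\xi$. The case $r_i=0$ occurs only if $d\ge2$. The leader then lies to the right of $y_\xi$ only if $|t|\gtrsim n^{\xi/4}$. We discard this event too, at a cost $O(n^{-\xi/4})$ by Markov's inequality.

Let $A$ be the event that at least one of the following holds:

- some satellite in cell $i$ has $z_j>0$ and $\eta<U_j<2-\xi$;
- $r_i\ge1$, $z^*<0$ and $U^*>\xi$.

The mass $G(V_i\cap(y_\xi,\infty))$ is at least $2n^{(\eta-1)/2}$ on $A$, and at most $\frac12n^{(\eta-1)/2}$ off $A$. The term $\sum_{l\le i}u_l$ in (12) vanishes if $d=1$. If $d\ge2$, it is smaller than $\frac12n^{(\eta-1)/2}$ in absolute value, except with probability $O(n^{-\eta/2})$. It remains to show that $Q_n(A^c)=\Phi_i(\xi,\eta)$.

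Condition on $\sigma$, with $r_i\ge1$. If $\xi\le\eta$, then $A$ fails exactly when $U^*\le\xi$, or when $\xi<U^*\le\eta$ and $z^*>0$. This has probability $(\xi^{r_i}+\eta^{r_i})/2$.

If $\xi>\eta$, then $A$ holds as soon as $U^*>\xi$, whatever the sign of $z^*$. So $A$ fails exactly when every satellite of the cell avoids both $\{z_j>0,\ \eta<U_j<2-\xi\}$ and $\{z_j<0,\ U_j>\xi\}$. This has probability $(1\wedge\frac{\xi+\eta}2)^{r_i}$.

Both formulas also hold for $r_i=0$. Averaging over $\sigma$ gives (15). $\square$

Two functions of $\zeta$ govern the rate. For $a=1/2$, put $\kappa(\zeta):=\max_i\kappa_i(\zeta)$, where

$$\kappa_i(\zeta):=\max\big\{\xi+2\eta:\ (\xi,\eta)\in[0,1]^2,\ \varphi_i(\xi)+\varphi_i(\eta)\le1\big\} \tag{17}$$

and $\max\emptyset=-\infty$. If $d=1$, then $\varphi_1(s)=s^r$. For $r\ge2$, Hölder's inequality then gives $\kappa=4(1-\gamma_r)>2$, attained at a unique point, which lies in $(0,1)^2$.

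For $a>1/2$, put $\chi(\zeta):=\max_i\rho_\zeta(r_i\ge1)$. This is the largest probability with which a given true atom is split.

**Theorem 1.** *Under Assumption A, let $R_n:=W_1(\hat G_n,G_0)\vee n^{-1/2}$.*

*(a) If $a<1/2$, or if $a=1/2$ and $r=1$, then $W_1(\hat G_n,G_0)=O_{\mathbf P}(n^{-1/2})$.*

*(b) If $a=1/2$ and $r\ge2$, then*

$$R_n\asymp_{\mathbf P}n^{-1/2}+n^{\kappa(\zeta_n)/4-1}\sqrt{\log n}.$$

*(c) If $a>1/2$, then*

$$R_n\asymp_{\mathbf P}n^{-1/2}+n^{-1/4}\,1\{\chi(\zeta_n)>1/2\}.$$

*Proof.* **The case $a<1/2$.** By the proof of Proposition 1, the set $B=\{W_1(G,G_0)\le Kn^{-1/2}\}$ has posterior probability at least $3/4$ for large $K$. Apply (14).

**The case $a>1/2$.** The same argument gives $W_1(\hat G_n,G_0)\lesssim n^{-1/4}$.

Each function $\zeta\mapsto\rho_\zeta(r_i\ge1)$ is real analytic, and its supremum is $1$ by the second remark after Lemma 2. So $\{\chi=1/2\}$ is a closed Lebesgue-null set. After removing from $E_n$ an event of arbitrarily small limiting probability, we may assume that $|\chi(\zeta_n)-1/2|\ge c$.

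Suppose that $\chi(\zeta_n)<1/2$. By Lemma 2(a,b), for large $K$ each set $B_i=\{r_i=0,\ |t|\le K\}$ has posterior probability at least $1/2+c$. On $B_i$, formula (12) gives $\int_{V_i}|G-G_0|\lesssim n^{-1/2}$. Apply (14) to each pair $(V_i,B_i)$ and sum over $i$.

Suppose that $\chi(\zeta_n)>1/2$, with the maximum attained at $i$. By Lemma 2(a,b), for large $K$ the set

$$\{r_i\ge1,\ |t|\le K,\ w_j\wedge|z_j|\ge1/K\text{ for all }j\}$$

has posterior probability above $1/2$. On this set every atom has weight at least $1/K$, and

$$\int_{V_i}(y-\theta_i)_+\,dG=\tfrac12\Big(\int_{V_i}|y-\theta_i|\,dG+m_i\Big)\ge cn^{-1/4}.$$

So $V_i$ contains an atom at or beyond $\theta_i+cn^{-1/4}$. By (12), $G_0-G\ge1/(2K)$ on $(\theta_i,\theta_i+cn^{-1/4})$. The median inherits this bound, which proves (c).

**The case $a=1/2$.** Fix $i$, take $\zeta=\zeta_n$, and write $\varphi,\Phi$ for $\varphi_i,\Phi_i$. We treat the part of $V_i$ to the right of $\theta_i$; the other part follows by reflection. On it, $e:=G_0-\hat G_n$ is nonincreasing and at most $1$. Also $e\ge-Cn^{-1/2}$, by (12) and the tightness of $t$. It therefore suffices to estimate $\int e_+$.

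Since $\zeta_n$ is bounded, every $\rho_{\zeta_n}(\sigma)$ is bounded below. Hence the coefficient of $s^r$ in $\varphi$ is bounded below, and so is $\varphi(0)$ when $d\ge2$. Also $\varphi(s)\ge1-r(1-s)$ on $[0,1]$. Fix a constant $0<\lambda\le1/(8r)$ such that

$$4r\lambda\le\varphi(0)\ \text{ if }d\ge2,\qquad\lambda<\kappa-2\ \text{ if }d=1\text{ and }r\ge2.$$

*Step 1: the range $y\ge y_{2-\lambda}$.* We have $\Phi(2-\lambda,\eta)\ge\varphi(1-\lambda/2)\ge3/4$. Apply (16) with $n^{\eta/2}$ equal to a large constant. This gives $e(y_{2-\lambda})\lesssim n^{-1/2}$, so by monotonicity the range contributes $O(n^{-1/2})$.

*Step 2: the range $y\le y_\lambda$.* There are three cases.

- If $d\ge2$, then $\Phi(\xi,1-\lambda)\ge\frac12(\varphi(0)+1-r\lambda)\ge\frac12+r\lambda$. Apply (16) with $n^{\xi/4}=K$ large. It gives $e\le n^{-\lambda/2}$ beyond $\theta_i+Kn^{-1/2}$. The range contributes at most $Kn^{-1/2}+n^{-1/2-\lambda/4}$.
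- If $d=r=1$, then $\Phi(\xi,\eta)=(\xi+\eta)/2$ for $0\le\xi\le\lambda$. Taking $\eta=1-\xi+K/\log n$ with $K$ large gives $e(y_\xi)\lesssim n^{-\xi/2}$. This bound is trivial when $n^{(\eta-1)/2}>1/4$, where (16) does not apply. Thus $e(y)\lesssim1\wedge\{n(y-\theta_i)^2\}^{-1}$, whose integral is $O(n^{-1/2})$.
- If $d=1$ and $r\ge2$, the range contributes at most its length, which is $n^{(\lambda-2)/4}\le n^{\kappa/4-1}$.

*Step 3: the middle range.* For $\lambda\le\xi\le2-\lambda$, write $e_+(y_\xi)=n^{(\hat\eta(\xi)-1)/2}$, allowing $\hat\eta=-\infty$. This range contributes

$$\frac{\log n}4\int_\lambda^{2-\lambda}n^{(\xi+2\hat\eta(\xi))/4-1}\,d\xi. \tag{18}$$

Since $\Phi(\lambda,1)\ge1/2+c$ and $\Phi$ is Lipschitz, (16) gives $\hat\eta\le1-c'$ throughout, for some constant $c'>0$.

The $\xi$ with $\xi+2\hat\eta(\xi)<2-\lambda/2$ contribute $o(n^{-1/2})$ to (18). Call the other $\xi$ *active*. They have $\hat\eta(\xi)\ge\lambda/4$.

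For $\eta<\hat\eta(\xi)$, the posterior probability in (16) is at most $1/2$, by the definition of a median. So $\Phi(\xi,\hat\eta(\xi))\le1/2+C/\log n$ for active $\xi$. Moreover, $\partial_\eta\Phi\ge\varphi'(\eta)/2\ge c$ wherever $\eta\ge\lambda/8$ and $\Phi<1$. Hence, for a constant $C'$ and every active $\xi$, the number $\eta=\hat\eta(\xi)-C'/\log n$ satisfies

$$\Phi(\xi,\eta)\le\tfrac12,\qquad\xi+2\eta>2-\lambda. \tag{19}$$

If $r=1$, then $\varphi(s)\ge s$. The first inequality gives $\xi+\eta\le1$, so that $\xi+2\eta\le2-\xi\le2-\lambda$. Thus no $\xi$ is active, and (a) is proved.

Let $r\ge2$, and suppose that $\Phi(\xi,\eta)\le1/2$. If $\xi\le\eta$, then $(\xi,\eta)$ is feasible in (17). If $\xi>\eta$, then $(\mu,\mu)$ is feasible for $\mu:=(\xi+\eta)/2$, and

$$\xi+2\eta=3\mu-(\xi-\mu),\qquad0\le\xi-\mu\le1. \tag{20}$$

In both cases $\xi+2\eta\le\kappa_i$. If $\kappa_i<2-\lambda$, there are no active points, and both (18) and $n^{\kappa_i/4-1}\sqrt{\log n}$ are $o(n^{-1/2})$.

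*Step 4: the upper bound when $\kappa_i\ge2-\lambda$.* Let $(\xi_*,\eta_*)$ attain (17). If $d\ge2$, then $\varphi(\xi_*)$ and $\varphi(\eta_*)$ are at most $1-4r\lambda$. Hence $\xi_*,\eta_*\le1-4\lambda$, and then $\xi_*\ge7\lambda$ and $\eta_*\ge1/2$. If $d=1$, the maximizer is a fixed interior point with $\xi_*>\kappa-2>\lambda$. In either case the constraint is binding, and

$$\varphi(\xi_*)+\varphi(\eta_*)=1,\qquad\varphi'(\eta_*)=2\varphi'(\xi_*)\asymp1. \tag{21}$$

Since $0\le\varphi''\le r^2$, it follows that $\eta_*-\xi_*\ge c$.

Each monomial of $\varphi$ is convex. For $\xi\ge0$, the leading one satisfies

$$\xi^r-\xi_*^r-r\xi_*^{r-1}(\xi-\xi_*)\ge\xi_*^{r-2}(\xi-\xi_*)^2.$$

By (21), every feasible point therefore obeys

$$0\ge\varphi(\xi)+\varphi(\eta)-1\ge\varphi'(\xi_*)(\xi+2\eta-\kappa_i)+c(\xi-\xi_*)^2.$$

Together with (20), this gives $\xi+2\eta\le\kappa_i-c(\xi-\xi_*)^2$ on the whole set $\{\Phi\le1/2\}$. By (19), the active part of (18) is at most

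$$C\,n^{\kappa_i/4-1}\log n\int_{\mathbb R}e^{-c(\xi-\xi_*)^2\log n}\,d\xi\lesssim n^{\kappa_i/4-1}\sqrt{\log n}.$$

*Step 5: the matching lower bound.* For $|\xi-\xi_*|\le(\log n)^{-1/2}$, take

$$\eta=\eta_*-\tfrac12(\xi-\xi_*)-K/\log n,$$

which exceeds $\xi$. By (21) and Taylor's formula,

$$2\Phi(\xi,\eta)\le1-\frac{K\varphi'(\eta_*)-C}{\log n}+\frac{CK^2}{(\log n)^2}.$$

For a large fixed $K$ and all large $n$, the posterior probability in (16) is then below $1/2$. Thus $\hat\eta(\xi)\ge\eta$, that is, $\xi+2\hat\eta(\xi)\ge\kappa_i-2K/\log n$. This holds on an interval of length $2(\log n)^{-1/2}$, so (18) is at least $c\,n^{\kappa_i/4-1}\sqrt{\log n}$.

Summing over the two parts of every cell proves (b). $\square$

We comment on the three regimes.

- For $a<1/2$, the posterior mean is slowed down by split configurations that have vanishing posterior probability, and the median ignores them. A similar gap between mean and median is known for sparse sequences, see Castillo and van der Vaart [5].

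- For $a>1/2$, nearly every posterior draw splits some true atom and so makes an error of order $n^{-1/4}$. Different draws may split different atoms, however, and $\hat G_n$ reproduces only the splits on which a majority agrees. The rule resembles the median probability model of Barbieri and Berger [3].

- For $a=1/2$, mass reaches the right of $\theta_i$ in two ways: a satellite sits on the right, or a satellite on the left pushes the leader across. The constraint in (17) says that the two mechanisms together hold a majority. The objective is, on a logarithmic scale, the displaced mass times its distance. For $d=1$ and $r=2$, we maximize $\xi+2\eta$ on the unit disc, which explains the $\sqrt5$.

Theorem 1(b) and the value of $\kappa$ for $d=1$ give the following.

**Corollary 1.** *If $G_0$ is a point mass, $a=1/2$ and $N\ge3$, then*

$$W_1(\hat G_n,G_0)\asymp_{\mathbf P}n^{-\gamma_{N-1}}\sqrt{\log n}.$$

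The first exponents are $\gamma_2=1-\sqrt5/4\approx0.441$, $\gamma_3\approx0.388$ and $\gamma_4\approx0.358$, and $\gamma_r$ decreases to $1/4$. They depend on neither the kernel nor $\pi$. For $N=3$, Proposition 1 shows that the posterior probability of being closer to $G_0$ than $\hat G_n$ is tends to $(\sqrt5-2)^2\approx0.056$.

With several true atoms, there need not be any deterministic exponent.

**Corollary 2.** *Let $\hat\gamma_n:=-\log R_n/\log n$ and $\zeta\sim\mathcal N_d(0,J)$.*

*(a) If $a=1/2$ and $d,r\ge2$, then $\hat\gamma_n$ converges in law to $\min\{1/2,\,1-\kappa(\zeta)/4\}$. The support of the limit is a non-degenerate interval with left endpoint $\gamma_r$. It equals $[\gamma_r,1/2]$ if $d(4\gamma_r-1)>1$, in particular if $r\in\{2,3\}$.*

*(b) If $a>1/2$, then $\hat\gamma_n$ converges in law to $\frac12-\frac14 1\{\chi(\zeta)>1/2\}$. The limit equals $1/4$ almost surely if $d\le2$. It takes both values with positive probability if $d>2r$.*

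*In both cases, almost surely, every point of the support of the limit is a limit point of the sequence $(\hat\gamma_n)$.*

*Proof.* (a) By compactness, the value of (17) is upper semicontinuous in the law of $\sigma$. Where it exceeds $2$ it is also lower semicontinuous, since slightly decreasing $\eta_*$ makes the constraint strict. So $\kappa\vee2$ is continuous, and convergence in law follows from Theorem 1. As $\zeta$ has full support, the support of the limit is the closure of the range of a continuous function on $\mathbb R^d$, which is an interval.

For $d\ge2$ we have $\varphi_i(s)>s^r$ on $[0,1)$. Hölder's inequality thus gives $\kappa(\zeta)<4(1-\gamma_r)$ for every $\zeta$. This bound is approached as $\rho_\zeta$ tends to the point mass at $(1,\dots,1)$, which is possible by the second remark after Lemma 2. The interval is therefore non-degenerate, with left endpoint $\gamma_r$.

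By the same remark, $\rho_\zeta$ can approach the uniform law, for which $\varphi_i(s)=\{1-(1-s)/d\}^r$. For that law, Hölder's inequality bounds (17) by $3-d(4\gamma_r-1)$. If this is less than $2$, the range contains $1/2$.

(b) Convergence in law follows from Theorem 1, because $\{\chi=1/2\}$ is null. We always have $\chi\ge1/d$, which settles $d\le2$. Letting $\rho_\zeta$ approach a point mass shows that the open set $\{\chi>1/2\}$ is nonempty. A law invariant under permutations of the cells gives $\{r_i\ge1\}$ probability at most $r/d$. So the open set $\{\chi<1/2\}$ is nonempty when $d>2r$.

For the last claim, let $T$ be an open interval with rational endpoints that meets the support of the limit. The event $\{\hat\gamma_n\in T\text{ infinitely often}\}$ has probability at least $\limsup_nP_0^n(\hat\gamma_n\in T)>0$. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. There are only countably many such $T$. $\square$
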